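# A Simple Proof of the Validity of the Ideal Loss for Counterfactual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual inference asks what outcome an individual would have had under a different treatment. Wu et al. (2025) learn this outcome by minimizing an ideal loss. Their main theorem states that the loss is convex and is minimized uniquely at the point with the same rank as the factual outcome. Their proof, and the usual proofs of the underlying fact about quantiles, evaluate a derivative or an increment of the loss. In this paper, we give a proof that evaluates neither. We replace the sign in the loss by another sign with the same distribution, after which the minimizers are the equality case of $|u|\ge \pm u$. No density is needed. We further determine exactly when the minimizer is unique. Under rank preservation, the same argument recovers the counterfactual outcome of almost every individual, even when outcomes have ties.

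## 1 Introduction

Many questions in medicine, economics, and decision-making concern a single individual. Having observed a treatment and its outcome, we want to know what another treatment would have produced [1]. Since the two outcomes are never observed together, an assumption must link them. Rank preservation provides such a link: among individuals with the same covariates, both treatments order the outcomes in the same way [2, 3].

For estimation, Xie et al. [4] use quantile regression and estimate a quantile level for each individual. Wu et al. [3] avoid this step with an ideal loss, and their method rests on the validity theorem for that loss [3, Theorem 5.2]. They prove it by writing the loss as an integral against a density and differentiating twice. However, this calculation excludes discrete outcomes, which their rank preservation assumption allows. It also yields only a nonnegative second derivative, which does not settle uniqueness.

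In this work, we prove the theorem with *one substitution and one inequality*. The inequality is standard, and Section 5 credits its earlier uses. Our observation is that the second term of the ideal loss already supplies the sign that this inequality needs.

The paper makes three contributions. (1) We prove the validity theorem in a few lines, under a weaker hypothesis and without calculus or case distinctions. (2) We make its uniqueness claim precise and show that it holds for almost every individual. (3) We extend it to arbitrary integrable outcomes under rank preservation.

## 2 Problem Formulation

**Notation.** Let $X$ be the treatment, $Z$ the covariates, $Y$ the real-valued outcome, and $Y_x, Y_{x'}$ the potential outcomes. As in [3], we work under the backdoor criterion $(Y_x,Y_{x'})\perp\!\!\!\perp X\mid Z$. An individual has evidence $(X=x,Z=z,Y=y)$ and counterfactual outcome $y_{x'}$. We fix $z$, and *all probabilities and expectations are conditional on $Z=z$*. Write

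$$F(u)=\mathbb P(Y_x\le u),\qquad G(u)=\mathbb P(Y_{x'}\le u),\qquad u_+=\max(u,0),\qquad \operatorname{sign}(0)=0.$$

**Ideal Loss.** The loss denoted by $R_{x'}(t\mid x,z,y)$ in [3] is

$$R(t)=\mathbb E|Y_{x'}-t|+\mathbb E[\operatorname{sign}(Y_x-y)]\cdot t. \tag{1}$$

We assume $\mathbb E|Y_{x'}|<\infty$ throughout, since otherwise $R$ is identically infinite.

**Validity Theorem.** Theorem 5.2 of [3] asserts that $R$ is convex and that its unique minimizer is the solution $t^*$ of

$$G(t^*)=F(y). \tag{2}$$

Its restatement in Appendix B of [3] assumes a continuous conditional density of the outcome, and the proof uses densities of the potential outcomes. Rank preservation is not a hypothesis of the theorem. It is used afterwards to conclude that $t^*=y_{x'}$.

## 3 Analysis of Existing Proofs

We first clarify the uniqueness claim, and then review the available routes to the theorem.

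### 3.1 Challenges in Establishing Uniqueness

The phrase "the solution" presupposes that Eq. (2) has exactly one. A continuous density does not guarantee this.

**Example 3.1.** Let $Y_x=Y_{x'}$ have the continuous density $\frac12\big(1-\big||u|-2\big|\big)_+$, and let $y=1$. Every $t\in[-1,1]$ satisfies $G(t)=F(y)=1/2$ and attains the minimum value $R(t)=2$.

Thus the theorem must be read as saying that the minimizer is unique whenever $t^*$ is well defined. We prove that the minimizers and the solutions form the same set, which contains this statement.

### 3.2 Summary of Existing Proofs

Let $\tau=F(y)$, and let $l_\tau(u)=\frac12|u|+(\tau-\frac12)u$ be the check function [5]. If $\mathbb P(Y_x=y)=0$, then $R(t)$ and $2\,\mathbb E[l_\tau(Y_{x'}-t)]$ differ by a constant. The theorem is therefore a form of the classical fact that quantiles minimize the expected check loss. We do not use that fact, but its proofs are the right ones to compare with. They usually follow one of three routes.

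- **Differentiation.** Wu et al. [3] split the integral at $t$ and differentiate with a moving endpoint. Valadier [6, Section 5] avoids densities by computing two one-sided derivatives, each through a three-way split and a limit.
- **Integration.** One shows that $R(t)-R(s)=2\int_s^t(G(u)-\tau)\,du$ and then studies the sign of the integral. The formula comes from integration by parts [6, Theorem 1], or from Knight's identity [7] and Fubini's theorem.
- **Direct comparison.** One treats $t\ge t^*$ and $t<t^*$ separately, expands the difference of the two losses with indicators, and checks the sign of each term. See Biau and Patra [8, Lemma 2.1], and Gneiting [9, Theorem 9] for more general losses.

The third route is the most elementary and the closest to ours. All three, however, work out how the loss changes with $t$. The proof below omits this step.

## 4 Validity through Sign Matching

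We bound the loss from below by a constant and read off when the bound is attained.

### 4.1 Sign Matching

**Assumption 4.1 (No Ties).** $F$ and $G$ are continuous.

Assumption 4.1 holds whenever the potential outcomes have densities, continuous or not. If both treatments have positive probability, it also follows from a density of the observed outcome, because $\mathbb P(Y=u)\ge\mathbb P(X=x)\,\mathbb P(Y_x=u)$, and likewise for $x'$.

**Theorem 4.2 (Validity of the Ideal Loss).** *Under Assumption 4.1, $R$ is convex. If Eq. (2) has a solution, then the minimizers of $R$ are exactly its solutions. In particular, if $t^*$ is the only solution, then $R$ is minimized uniquely at $t^*$.*

The idea is as follows (see Appendix A for the proof). Eq. (2) says that $S=\operatorname{sign}(Y_{x'}-t^*)$ has the same distribution as $\operatorname{sign}(Y_x-y)$, so it can take the place of that sign in the loss. Then $t$ cancels:

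$$|Y_{x'}-t|+St\ \ge\ S(Y_{x'}-t)+St\ =\ SY_{x'}.$$

Equality holds at $t=t^*$. Hence $t^*$ minimizes the rewritten loss for every realization, before any averaging.

### 4.2 Further Analysis of Existence and Uniqueness

Theorem 4.2 already gives the validity theorem of [3]. The remaining results supplement it. First, we show that $t^*$ is almost always well defined (see Appendix B for proofs).

**Proposition 4.3.** *Under Assumption 4.1:*

*(i) Eq. (2) has a solution if $0<F(y)<1$. If it has no solution, then $R$ has no minimizer.*

*(ii) For almost every $y$ under the distribution of $Y_x$, Eq. (2) has exactly one solution.*

By part (i) and Theorem 4.2, the minimizers and the solutions coincide for every $y$. By part (ii), the situation in Example 3.1 has probability zero.

### 4.3 Further Relaxation to Outcomes with Ties

Assumption 4.1 cannot simply be dropped. Let $Y_x$ be uniform on $\{0,1\}$, let $Y_{x'}$ be uniform on $[0,1]$, and let $y=0$. Then Eq. (2) gives $t^*=1/2$, whereas $R(t)=t^2-t/2+1/2$ on $[0,1]$ is minimized at $1/4$. It can, however, be replaced by rank preservation.

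**Assumption 4.4 (Rank Preservation).** If $(\tilde Y_x,\tilde Y_{x'})$ is an independent copy of $(Y_x,Y_{x'})$, then almost surely

$$\operatorname{sign}(Y_x-\tilde Y_x)=\operatorname{sign}(Y_{x'}-\tilde Y_{x'}).$$

This is the population form of Assumption 4.6 in [3], which sets Kendall's tie-adjusted sample coefficient equal to one. Indeed, that coefficient is the cosine of the angle between the two vectors of pairwise signs. Whenever it is defined, it equals one exactly when these vectors coincide.

**Theorem 4.5 (Validity with Ties).** *Under Assumption 4.4, for almost every realization $(y,y_{x'})$ of $(Y_x,Y_{x'})$, the loss $R$ is convex and is minimized uniquely at $y_{x'}$, and $G(y_{x'})=F(y)$.*

Theorem 4.5 covers discrete, continuous, and mixed outcomes. Wu et al. state that $y_{x'}$ minimizes the loss under their tie-adjusted assumption, but their proof treats only densities. In our argument, the two signs are now equal almost surely, so even the substitution is unnecessary.

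## 5 Related Work

**Quantiles as Minimizers.** The characterization of quantiles by the check loss is classical. It appears as an exercise in Ferguson [10] and underlies quantile regression [5]. Our inequality $|u|\ge Su$ is the subgradient inequality for the absolute value, whose use for the median is folklore. Certifying optimality by a bounded variable with a prescribed mean is weak duality for quantile regression. It appears in the regression rank scores of Gutenbrunner and Jurečková [11] and, at the population level, in Carlier et al. [12]. We claim no novelty for this device. What we add is that the ideal loss contains such a certificate, and that its equality case proves the validity theorem without any duality theory.

**Counterfactual Inference.** The ideal loss and the statement of its validity are due to Wu et al. [3], following the quantile approach of Xie et al. [4]. Wu and Wang [13] compare rank preservation with other strategies for individual-level inference. Givens et al. [14] estimate the same rank-matching point, assuming positive densities. They define their loss as an integral of $G-F(y)$, so its minimizer follows from the fundamental theorem of calculus. Transferring that argument to Eq. (1) requires the integral formula in Section 3.2.

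## 6 Conclusion

This work reduces the validity of the ideal loss to the equality case of $|u|\ge\pm u$. The proof needs no density, identifies all minimizers, and extends to tied outcomes under rank preservation. One limitation is that it concerns only the population loss. The error from kernel smoothing and estimated propensity scores requires a separate analysis.

## Appendix A: Proof in Section 4.1

**Theorem 4.2.** *Under Assumption 4.1, $R$ is convex. If Eq. (2) has a solution, then the minimizers of $R$ are exactly its solutions.*

*Proof.* The loss is an average of convex functions of $t$ plus a linear function, so it is convex.

Let $t^*$ solve Eq. (2), and put $S=\operatorname{sign}(Y_{x'}-t^*)$. Both $S$ and $\operatorname{sign}(Y_x-y)$ equal $-1$ with probability $G(t^*)=F(y)$, and $+1$ with the remaining probability. Since $|u|\ge Su$,

$$R(t)=\mathbb E\big[\,|Y_{x'}-t|+St\,\big]\ \ge\ \mathbb E[SY_{x'}]. \tag{3}$$

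The right side does not depend on $t$. Equality holds if and only if $S(Y_{x'}-t)\ge0$ almost surely. This says that $Y_{x'}$ lies strictly between $t$ and $t^*$ with probability zero, that is, $G(t)=G(t^*)$. $\square$

## Appendix B: Proofs in Sections 4.2 and 4.3

**Proposition 4.3.** *Under Assumption 4.1: (i) Eq. (2) has a solution if $0<F(y)<1$, and if it has no solution, then $R$ has no minimizer; (ii) for almost every $y$, it has exactly one solution.*

*Proof.* (i) The first claim is the intermediate value theorem. So if there is no solution, then $F(y)\in\{0,1\}$.

If $F(y)=0$, then $G>0$ everywhere and $R(t)=\mathbb E Y_{x'}+2\,\mathbb E(t-Y_{x'})_+$. Hence $R(t)-R(t-1)\ge2G(t-1)>0$ for every $t$.

If $F(y)=1$, then $G<1$ everywhere and $R(t)=-\mathbb E Y_{x'}+2\,\mathbb E(Y_{x'}-t)_+$. Hence $R(t)-R(t+1)\ge2\{1-G(t+1)\}>0$ for every $t$. In neither case is there a minimizer.

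(ii) Let $C$ be the set of values that $G$ takes more than once. These values are taken on disjoint intervals of positive length, so $C$ is countable. Each level set of $F$ is an interval on which the continuous function $F$ is constant, so $Y_x$ falls in it with probability zero. Thus $F(Y_x)\notin C\cup\{0,1\}$ almost surely, and the claim follows from (i). $\square$

**Theorem 4.5.** *Under Assumption 4.4, for almost every $(y,y_{x'})$, the loss $R$ is convex and is minimized uniquely at $y_{x'}$, and $G(y_{x'})=F(y)$.*

*Proof.* Convexity follows as in Appendix A. By Assumption 4.4 and Fubini's theorem, almost every $(y,y_{x'})$ satisfies

$$S:=\operatorname{sign}(Y_{x'}-y_{x'})=\operatorname{sign}(Y_x-y)\quad\text{almost surely}.$$

For such a pair, $G(y_{x'})=\mathbb P(S\le0)=F(y)$. Since $|S|\le1$, Eq. (3) holds, with equality at $t=y_{x'}$.

For $t\ne y_{x'}$, let $I_t$ be the interval between $y_{x'}$ and $t$ that includes $y_{x'}$ and excludes $t$. On the event $Y_{x'}\in I_t$, we have $S(Y_{x'}-t)\le0<|Y_{x'}-t|$. Therefore $R(t)>R(y_{x'})$ whenever $\mu(I_t)>0$, where $\mu$ is the distribution of $Y_{x'}$.

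It remains to show that for $\mu$-almost every $y_{x'}$, all the intervals $I_t$ have positive measure. Let $N$ be the union of all $\mu$-null open intervals. Intervals with rational endpoints suffice to form this union, so $\mu(N)=0$. Suppose that $\mu(I_t)=0$ for some $t$. Then $y_{x'}$ is not an atom of $\mu$, and the interior of $I_t$ lies in one component of $N$. So $y_{x'}$ either belongs to $N$ or is a non-atomic endpoint of one of its countably many components. These points form a $\mu$-null set. $\square$
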